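# Semidefinite programming duality and low-order model matching: order bounds and implications for frequency-weighted model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an $H_\infty$ model-matching problem one seeks a stable transfer function that satisfies a frequency-dependent norm bound. We consider the problem of finding a solution with few poles. Poles are counted by the degree of a common denominator, which equals the order when there is one input or one output.

Suppose some solution with $k$ poles, all at distance at least $\delta$ from the unit circle, has error at most $\gamma$. We compute a stable solution with error at most $(1+\epsilon)\gamma$ from a sequence of semidefinite programs (SDPs). Their number and size are polynomial in the dimensions of the data, $k$, $1/\epsilon$ and $\log(1/\delta)$. The dual solution of each SDP determines the poles used in the next. We obtain three results.

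- The computed solution has $O(k^3\epsilon^{-2}\log^2(k/\epsilon))$ poles, *independently of the problem data*.
- If the $k$-pole solution has normalized gain at most $R$, a variant needs only $O(k\epsilon^{-1}\log^4(kR/\delta\epsilon))$ poles. Its cost is also polynomial in $\log R$.
- For *frequency-weighted model reduction*, with stable square weights that are nonsingular on the circle, bounds of both types hold with an error within $1+\epsilon$ of the optimum over all stable models of order $k$.

## 1 Introduction

The Enns–Glover bounds [4, 5] express the accuracy of unweighted model reduction in terms of Hankel singular values. Vandenberghe and Balakrishnan [17] derived the lower bound on the $H_\infty$-norm from SDP duality. They also showed how to extract frequencies from a dual solution, and asked whether duality could lead to decomposition methods for large problems in control. In this paper we use those frequencies to choose the poles of a low-order model.

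Our main application is the weighted problem of Enns [4],

$$e_k=\inf\{\|W_o(G-\hat G)W_i\|_\infty \mid \hat G \text{ stable, of order at most } k\}. \qquad (1)$$

In controller reduction the weights are closed-loop transfer functions, so they can have high order and a large dynamic range. Several approaches to (1) are known.

- Weighted balanced truncation [4] and weighted Hankel-norm approximation [11] have error bounds that depend on the weights [2, 10]. A bound conjectured by Enns is false [18].
- The quasi-convex relaxation of Megretski [12, 16] is within a factor $k+1$ of optimal for unweighted scalar problems. With weights its gap is unbounded (§2.3).
- Exact formulations involve rank constraints [8]. Even the unweighted scalar problem is NP-hard [15].

Ignoring the weights can multiply the error by their condition number. Absorbing them in $G$ adds their order to that of the model. To our knowledge, no efficient method was known that comes within a constant factor of $e_k$ with an order bounded in terms of $k$ alone, even for scalar systems.

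We give such a method, with factor $1+\epsilon$, for general model-matching problems. It uses more than $k$ poles, and we make no claim about order exactly $k$.

## 2 Model matching

### 2.1 Definition

We write transfer functions in the delay variable $z$, so *stable* means without poles in $|z|\le1$. Continuous-time problems reduce to this case by a bilinear transformation. The unit circle is $\mathbf T$, and $\|\cdot\|_\infty$ is the maximum over $\mathbf T$ of the largest singular value.

A rational matrix $Q$ has *at most $k$ poles* if it is a matrix polynomial divided by a scalar polynomial $q$, both of degree at most $k$. It has *margin* $\delta$ if $q\ne0$ in $|z|<1+\delta$. A system of order (McMillan degree) $k$ has at most $k$ poles. Conversely, a system with $k$ poles has order at most $k$ times the smaller of its numbers of inputs and outputs.

The *model-matching error* is

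$$\mathcal E(Q)=\|H-\mathcal LQ\|_\Omega,\qquad (\mathcal LQ)(z)=\sum_i X_i(z)Q(z)Y_i(z).$$

Here $H$, $X_i$, $Y_i$ are rational matrices without poles on $\mathbf T$. The set $\Omega$ is either $\mathbf T$ or a finite subset, and $\|\cdot\|_\Omega$ is the maximum over $\Omega$ of the largest singular value. This covers weighted approximation, fitting of frequency-response samples, and simultaneous $H_\infty$ specifications on a Youla parameter. We let $\|\mathcal L\|$ be any constant with $\|\mathcal LQ\|_\Omega\le\|\mathcal L\|\,\|Q\|_\infty$ for all $Q$.

We say an algorithm has *polynomial cost* if it uses polynomially many arithmetic operations, eigenvalue decompositions and SDP solutions, all of polynomial size. We do not analyze rounding errors. Constants in $O(\cdot)$ are absolute.

### 2.2 Order bounds

**Theorem 1** *Let $k\ge1$, $\gamma>0$ and $0<\delta,\epsilon\le1/2$ be given. Suppose there exists a $Q_\star$ with at most $k$ poles, margin $\delta$, and $\mathcal E(Q_\star)\le\gamma$.*

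*(a) One can compute a stable $Q$ with $\mathcal E(Q)\le(1+\epsilon)\gamma$ and*
$$O\!\left(k^3\epsilon^{-2}\log^2(k/\epsilon)\right)$$
*poles. The cost is polynomial in $k$, $1/\epsilon$, $\log(1/\delta)$, and the dimensions, orders and number of samples of the data.*

*(b) Suppose in addition that $\|\mathcal L\|\,\|Q_\star\|_\infty\le R\gamma$ for a given $R\ge1$. Then the same error can be obtained with*
$$O\!\left(k\epsilon^{-1}\log^4\frac{kR}{\delta\epsilon}\right)$$
*poles, at a cost that is polynomial in the same quantities and $\log R$.*

The proof occupies §§3–5.

Remarks:

- The existence of $Q_\star$ need not be known in advance. The algorithm either returns a $Q$ as stated or correctly concludes that there is no such $Q_\star$.
- We allow complex coefficients. If the data are real and $\Omega=\overline\Omega$, averaging $Q(z)$ with $\overline{Q(\bar z)}$ gives a real solution. This at most doubles the number of poles and does not increase the error.

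### 2.3 The role of stability

Relaxations that admit unstable approximants cannot by themselves give such a result. To see this, fix $K>4$ and a short open arc $\Delta$. Choose a polynomial $W$ without zeros in $|z|\le1$, with $W(0)=1/K$ and $|W|\ge1$ on $\mathbf T\setminus\Delta$. It can be obtained by approximating and scaling an outer function that is very small on part of $\Delta$.

The function $G=K(1-W(0)/W)/z$ is stable, and $\|W(G-K/z)\|_\infty=1$. The weighted Hankel bound and the quasi-convex relaxation both admit the approximant $K/z$, so both are at most one for $k=1$.

Now let $Q$ be stable with $\|W(G-Q)\|_\infty\le K/2-1$. Then $K-zQ$ equals $K$ at the origin and has modulus at most $K/2$ on $\mathbf T\setminus\Delta$. The maximum principle gives $\log2\le\sum_b g_\Delta(0,b)$, where $b$ runs over its poles and $g_\Delta$ is the Green function of the complement of $\mathbf T\setminus\Delta$. As $\Delta$ shrinks, $g_\Delta(0,b)\to0$ uniformly in $|b|\ge1$. The order of $Q$ must therefore tend to infinity.

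## 3 Choosing poles from the dual SDP

Throughout §§3–5 we put
$$\eta=\epsilon/8,\qquad \Lambda=\lceil\log_2(24k/\delta)\rceil .$$
We write the denominator of $Q_\star$ as $\prod_{i=1}^k(1-\bar a_iz)$, with $|a_i|\le1/(1+\delta)$. We call the points $b_i=1/\bar a_i$ its poles, with $b_i=\infty$ when $a_i=0$.

### 3.1 The SDP and its dual

Let $\mathcal V$ be the space of rational functions whose poles lie in a given finite subset of $|z|>1$, with given bounds on their multiplicities. Consider the problem

$$\begin{array}{ll}\text{maximize}&\lambda\\ \text{subject to}&\mathbf{Re}\,m\ge\lambda,\quad |m|\le2\quad\text{on }\mathbf T\\ &\|mH-\mathcal LP\|_\Omega\le(1+\eta)\gamma.\end{array}\qquad(2)$$

The variables are $\lambda$, a scalar $m\in\mathcal V$, and a matrix $P$ with entries in $\mathcal V$. Enforcing stability through a positive real denominator is a standard device [9, 14]. The difficulty is to choose $\mathcal V$.

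Suppose the optimal value $\lambda^\star$ exceeds $1-3\eta$, and take a feasible point with $\lambda\ge1-3\eta$. Then $m$ has no zeros in $|z|\le1$. Hence $Q=P/m$ is stable, and

$$\mathcal E(Q)\le\frac{1+\eta}{1-3\eta}\,\gamma\le(1+\epsilon)\gamma.\qquad(3)$$

The number of poles of $Q$ is at most the sum of the multiplicities allowed in $\mathcal V$.

Otherwise we use the dual. By the KYP lemma, (2) is an SDP of polynomial size. It is strictly feasible at $m=0$, $P=0$, $\lambda<0$, so its dual optimum is attained. The multiplier of the LMI for $\mathbf{Re}\,m\ge\lambda$ splits into rank-one terms, each associated with a frequency $z_i\in\mathbf T$. (See [17, §2.3], and [13] for discrete time.) It therefore contributes a term $\sum_i\mu_i(\mathbf{Re}\,m(z_i)-\lambda)$, with $\mu_i\ge0$, to the Lagrangian.

Since $\lambda$ is free, $\sum_i\mu_i=1$. We obtain a probability measure $\mu$ with

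$$\int\mathbf{Re}\,m\,d\mu\le\lambda^\star\quad\text{for every feasible }(\lambda,m,P).\qquad(4)$$

### 3.2 Dyadic arcs

We normalize arc length so that $\mathbf T$ has length one, and write $\operatorname{dist}$ for the corresponding distance. Repeated bisection gives a binary tree of half-open arcs. An arc $I$ at level $j\ge0$ has length $h_I=2^{-j}$ and midpoint $c_I$. Its *sector* and *box* are

$$S_I=\{r\zeta\mid\zeta\in I,\ 1<r\le1+h_I\},\qquad B_I=\{r\zeta\in S_I\mid r>1+h_I/2\}.$$

Note that $|w-c_I|\le5h_I$ on the closure $\overline{S_I}$.

A *subtree* $\mathcal T$ is a finite set of arcs that is closed under taking parents. Its *leaves* are the maximal dyadic arcs not in $\mathcal T$. They partition $\mathbf T$. We write $\mathcal T^+$ for $\mathcal T$ together with its leaves, so $|\mathcal T^+|=2|\mathcal T|+1$.

The *cell* of $I\in\mathcal T^+$ is $B_I$ if $I\in\mathcal T$, and $S_I$ if $I$ is a leaf. The cells partition $1<|w|\le2$.

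With each arc we associate a pole and an all-pass function,

$$p_I=(1+15h_I)c_I,\qquad\psi_I(z)=\frac{z-p_I}{1-\bar p_Iz}.$$

We have $|\psi_I|=1$ on $\mathbf T$. For $w\in\overline{B_I}$,

$$1-|\psi_I(w)|^2=\frac{(|w|^2-1)(|p_I|^2-1)}{|1-\bar p_Iw|^2}\ge\frac{h_I\cdot30h_I}{(35h_I)^2}>\frac1{41}.$$

Therefore

$$|\psi_I|\le\rho:=\sqrt{40/41}\quad\text{on }\overline{B_I}.\qquad(5)$$

For the root, the same identity gives (5) on all of $|w|\ge2$, including $\infty$.

### 3.3 The algorithm

We maintain a vector $x=(x_I)$ that estimates where poles are needed. It lies in a polytope $\mathcal X$ containing $0$. In both versions of the algorithm, vectors in $\mathcal X$ vanish at levels $\ge\Lambda$ and their supports are subtrees. Setting all entries outside a subtree to zero preserves membership in $\mathcal X$.

From each $x\in\mathcal X$ we will construct a subtree $\mathcal T$, a space $\mathcal V$, and real functions $f_I$ on $\mathbf T$, for $I\in\mathcal T^+$, with $|f_I|\le2$. We require two properties, for a single vector $x^\star\in\mathcal X$ that depends only on $Q_\star$.

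**(P1)** $\sum_Ix_If_I\le\eta$ on $\mathbf T$.

**(P2)** Problem (2) has a feasible point with $|1-m|\le\eta+\sum_Ix_I^\star f_I$ on $\mathbf T$.

The algorithm starts at $x=0$ and repeats the following steps.

1. Construct $\mathcal V$ and solve (2). If $\lambda^\star>1-3\eta$, return $Q=P/m$.
2. Otherwise compute $w_I=\int f_I\,d\mu$ for $I\in\mathcal T^+$, and put $w_I=0$ for the other arcs.
3. Replace $x$ by its Euclidean projection $x^+$ on $\{x'\in\mathcal X\mid w^Tx'\ge2\eta\}$.

The update is the relaxation method for linear inequalities [1]. Its use here resembles iterative reweighting in geometric covering problems [3].

**Lemma 1** *Suppose (P1) and (P2) hold, and that $|\mathcal T^+|\le N$ and $\|x\|_2\le D$ for all $x\in\mathcal X$. Then the algorithm returns a solution after at most $4ND^2/\eta^2$ updates.*

To prove this, suppose $\lambda^\star\le1-3\eta$. By (4) and (P2),
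$$1-\eta-w^Tx^\star\le1-3\eta .$$
Thus $x^\star$ belongs to the set on which we project. By (P1), $w^Tx\le\eta$. Since $\|w\|_2\le2\sqrt N$, the step has length at least $\eta/(2\sqrt N)$. The projection inequality gives

$$\|x^+-x^\star\|_2^2\le\|x-x^\star\|_2^2-\frac{\eta^2}{4N},$$

and the lemma follows.

The full tree is never formed. The union of $\mathcal T^+$ and the support of $x$ is a subtree. Deleting entries outside it preserves feasibility and reduces the distance to $x$, so $x^+$ is supported on it. Each update therefore adds at most $N$ coordinates, and step 3 is a quadratic program of polynomial size.

If that program is infeasible, or the bound in Lemma 1 is exceeded, then $Q_\star$ does not exist.

## 4 A bound independent of the data

### 4.1 Band-stop factors

We will cancel the poles of $Q_\star$ one at a time. For $c\in\mathbf T$ let $s=s(z)=(c-z)/(c+z)$. On $\mathbf T$ this coordinate is imaginary, with $|s|=\tan(\pi\operatorname{dist}(z,c))$. For any $z$ with $|z-c|\le1$ we have $|z-c|/3\le|s|\le|z-c|$. Negative real values of $s$ correspond to points outside the closed disc.

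**Lemma 2** *Let $|b|>1$ and $0\le\alpha\le|s(b)|\le\beta$, with $s(b)\ne-\alpha,-\beta$. There is a rational function $m_b$ of degree at most four that vanishes at $b$, has poles only where $s=-\beta$ or $s=-\alpha\ne0$, and satisfies*

$$|m_b|\le1,\qquad|1-m_b|\le16\min\{|s|/\alpha,\ \beta/|s|\}\quad\text{on }\mathbf T.$$

*The first term of the minimum is omitted if $\alpha=0$.*

We use the band-pass substitution $v=s+\alpha\beta/s$. Let $v_b$ be its value at $b$, so that $|v_b|\le\alpha+\beta$. Define

$$m_b=\frac{(v-v_b)(v-\bar v_b)}{(v+\alpha+\beta)^2}.$$

The claims about zeros and poles follow from $v+\alpha+\beta=(s+\alpha)(s+\beta)/s$. On $\mathbf T$, $v$ is imaginary, and
$$|v-v_b|\,|v-\bar v_b|\le|v|^2+|v_b|^2\le|v+\alpha+\beta|^2 .$$
Hence $|m_b|\le1$.

Finally, put $u=(\alpha+\beta)/|v+\alpha+\beta|\le1$. Each of the two factors of $m_b$ is within $2u$ of one, so $|1-m_b|\le8u$. Moreover
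$$u\le\frac{2\beta|s|}{|s+\alpha|\,|s+\beta|}\le2\min\{|s|/\alpha,\ \beta/|s|\},$$
which proves the lemma.

### 4.2 Construction of the space

Let $\mathcal X$ consist of the nonnegative vectors that vanish at levels $\ge\Lambda$, have root entry at most $k$, and satisfy
$$y_I:=x_I-x_{I'}-x_{I''}\ge0,$$
where $I'$ and $I''$ are the children of $I$. Let $x_I^\star$ be the number of poles $b_i$ in $S_I$. Since $2^{-\Lambda}<\delta$, we have $x^\star\in\mathcal X$.

Given $x\in\mathcal X$, place mass $y_I$ at each endpoint of every dyadic arc $I$. The total mass is at most $2k$. By scanning the circle we find a nonempty set $\mathcal N\subset\mathbf T$ of at most $1+12k/\eta$ *marks* such that each component of $\mathbf T\setminus\mathcal N$ has mass at most $\eta/6$. We call these components *gaps*.

Put $M=\lceil258k/\eta\rceil$, and let $d$ be the least integer with $\rho^d\le1/M$. Note that $d\ge4$. Define the subtree

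$$\mathcal T=\{I\mid \text{level of } I<\Lambda,\ \operatorname{dist}(I,\mathcal N)\le Mh_I\}.$$

It has $O(M|\mathcal N|\Lambda)$ elements.

To each $I\in\mathcal T^+$ we now assign some allowed poles, a set $U_I\subset\mathbf T$, and a factor $m_b$ for every $b$ in its cell. Leaves at level $\Lambda$ carry no mass and contain no $b_i$, so for them we only set $U_I=\emptyset$.

For any other $I$, write $h=h_I$ and choose a mark $c$ with $\operatorname{dist}(c,I)\le3Mh$. Call $I$ *isolated* if $M^3h<1/4$ and no mark has distance from $c$ in the interval $(h/M^2,\,M^3h]$. There are three cases.

- *$I\in\mathcal T$ is not isolated.* Allow the pole $p_I$, put $U_I=\emptyset$, and take
$$m_b(z)=1-(\psi_I(b)/\psi_I(z))^d.$$
By (5), $|1-m_b|\le1/M$ on $\mathbf T$. The root belongs to this case, and we also use its factors for $|b|>2$.

- *$I$ is a leaf and is not isolated.* Apply Lemma 2 with center $c_I$, $\alpha=0$ and $\beta=5h$, and allow the resulting pole. Put
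$$U_I=\{z\mid\operatorname{dist}(z,I)\le Mh\}.$$
Since $\operatorname{dist}(I,\mathcal N)>Mh$, this set lies in a single gap.

- *$I$ is isolated.* Call the marks within distance $h/M^2$ of $c$ the *cluster*, and let $r_1$ be their largest distance from $c$. Let $r_2$ be the smaller of $1/4$ and the distance from $c$ to the other marks. Then $r_2>M^3h$. Points $b$ of the cell satisfy $h/2\le|b-c|\le20Mh$, and hence
$$Mr_1\le h/6\le|s(b)|\le20Mh\le r_2/M.$$
Apply Lemma 2 with center $c$, $\alpha=Mr_1$ and $\beta=r_2/M$, and allow the resulting poles. Put
$$U_I=\{z\mid4r_1\le\operatorname{dist}(z,c)<r_2/4\}.$$

If $b$ is itself an allowed pole, we take $m_b=1$ instead. In the last two cases Lemma 2 gives

$$|m_b|\le1,\qquad|1-m_b|\le\frac{256}{M}+2\cdot\mathbf 1_{U_I}\quad\text{on }\mathbf T.\qquad(6)$$

The space $\mathcal V$ has all the allowed poles, each with multiplicity $kd$.

Let $f_I=2(\mathbf 1_{U_I}-\mathbf 1_{U_{\mathrm{parent}(I)}})$, with the second term omitted at the root. For every $x'\in\mathcal X$, with associated masses $y'$,

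$$\sum_{I\in\mathcal T^+}x'_If_I=2\sum_{I\in\mathcal T}y'_I\mathbf 1_{U_I}+2\sum_{I\text{ leaf}}x'_I\mathbf 1_{U_I}.\qquad(7)$$

### 4.3 The two properties

We first verify (P2). Take $m=\prod_im_{b_i}$ and $P=mQ_\star$. Every pole of $Q_\star$ is either cancelled or allowed, so $m$ and the entries of $P$ lie in $\mathcal V$. Since $|m|\le(1+1/M)^k\le1+\eta$ and
$$mH-\mathcal LP=m(H-\mathcal LQ_\star),$$
this pair is feasible.

The product of the factors from the first case is within $2k/M$ of one. The other factors satisfy (6). By (7),

$$|1-m|\le\frac{258k}{M}+\sum_Ix_I^\star f_I\le\eta+\sum_Ix_I^\star f_I .$$

Next we verify (P1). Fix $z\in\mathbf T$, and expand each leaf term of (7) as $x_I=\sum_{J\subseteq I}y_J$. We claim that every arc whose mass is counted at $z$ has an endpoint in one of three gaps determined by $z$.

If $z\in U_I$ for a leaf that is not isolated, then $\bar I$ lies in the gap containing $z$.

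Now suppose $I$ is isolated and $z\in U_I$. The set
$$\{\zeta\mid r_1<\operatorname{dist}(\zeta,c)<r_2\}$$
lies in the gaps on the two sides of the cluster. It contains an endpoint of $I$, and it contains all of $\bar I$ if $I$ is a leaf.

It remains to see that the cluster is determined by $z$. Put $t=\operatorname{dist}(z,c)$. Marks in the cluster are at distance between $3t/4$ and $5t/4$ from $z$, and all other marks are farther than $3t$. The cluster is therefore exactly the set of marks within distance $2\operatorname{dist}(z,\mathcal N)$ of $z$.

This proves the claim. The value of (7) at $x'=x$ is thus at most $2\cdot3\cdot\eta/6=\eta$.

### 4.4 The number of poles

The poles for an isolated arc are determined by the pair $(c,r_1)$. There are at most $|\mathcal N|^2$ such pairs.

We show that $O(M|\mathcal N|\log M)$ arcs are not isolated. There are $O(\log M)$ levels with $M^3h\ge1/4$, and each has $O(M|\mathcal N|)$ arcs in $\mathcal T^+$.

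For the remaining levels we use the farthest-point ordering of the marks [6]. Each mark is chosen as far as possible from its predecessors, and we call that distance its *radius*. The first mark has infinite radius. Let $\mathcal N_h$ be the set of marks with radius greater than $h/(3M^2)$. Every mark is within $h/(3M^2)$ of $\mathcal N_h$. Let $\mathcal D_h\subseteq\mathcal N_h$ consist of those with radius at most $2M^3h$.

Suppose an arc $I$ of length $h$ is not isolated. Then $c$ and some other mark are at a distance in $(h/M^2,M^3h]$. Their nearest points in $\mathcal N_h$ are distinct and at most $2M^3h$ apart. Thus $I$ is within $4Mh$ of a point of $\mathcal N_h$ that has a neighbor in $\mathcal N_h$ at distance at most $2M^3h$.

The later point of any such pair belongs to $\mathcal D_h$. Points of $\mathcal N_h\setminus\mathcal D_h$ are more than $2M^3h$ apart, so each point of $\mathcal D_h$ has at most two neighbors among them. Hence at most $3|\mathcal D_h|$ points have a neighbor, and they account for $O(M|\mathcal D_h|)$ arcs. Each mark belongs to $\mathcal D_h$ at $O(\log M)$ levels, which gives the stated count.

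The sum of the multiplicities in $\mathcal V$ is therefore

$$kd\cdot O(|\mathcal N|^2+M|\mathcal N|\log M)=O(k^3\epsilon^{-2}\log^2(k/\epsilon)).$$

Lemma 1 applies with $D=k\Lambda$ and $N=O(M|\mathcal N|\Lambda)$. Together with (3), this proves Theorem 1(a).

## 5 Solutions with bounded gain

When the gain is bounded, poles need not be cancelled exactly. One factor of logarithmic degree can then suppress any number of them.

### 5.1 Growth outside the disc

For $|w|\ge1$ define
$$g(w)=\sum_{i=1}^k\log\left|\frac{w-a_i}{1-\bar a_iw}\right| .$$
The function $Q_\star(w)\prod_i(1-\bar a_iw)/(w-a_i)$ is analytic in $|w|\ge1$, including at $\infty$. By the maximum principle,

$$\|Q_\star(w)\|\le e^{g(w)}\|Q_\star\|_\infty.\qquad(8)$$

Call an arc *good* if it is not the root and $g\le1$ on $\overline{S_I}$. The remaining arcs are *bad*.

**Lemma 3** *We have $g\le1$ on $1\le|w|\le1+\delta/(24k)$. The bad arcs form a subtree $\mathcal A$ with at most $33k$ arcs at each level, and none at levels $\ge\Lambda$.*

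For $1\le|w|\le1+h\le2$, the term of $g$ associated with $a=a_i$ is

$$\frac12\log\left(1+\frac{(|w|^2-1)(1-|a|^2)}{|1-\bar aw|^2}\right)\le\frac{3h}2\,\frac{1-|a|^2}{|1-\bar aw|^2}.\qquad(9)$$

We have $1-|a|\ge\delta/2$. If $h\le\delta/4$, then $|1-\bar aw|\ge(1-|a|)/2$, and (9) is at most $24h/\delta$. This proves the first assertion and the bound on the depth. Children of good arcs are good, so $\mathcal A$ is a subtree.

Now fix a level, with arcs of length $h$. Say that $I$ is *near* $a$ if $|1-\bar ac_I|<10h$. At most $19$ arcs are near a given $a$. This is clear if $h>1/20$. Otherwise nearness forces $|a|>1/2$, and the midpoints of any two such arcs have $\operatorname{dist}<10h$.

If $I$ is not near $a$, then $|1-\bar aw|$ varies by a factor of at most three on $\overline{S_I}$. On that set (9) is therefore at most
$$\frac{27}2\int_I\frac{1-|a|^2}{|1-\bar a\zeta|^2}\,d\zeta,$$
where $d\zeta$ is normalized arc length. These Poisson integrals sum to one over the level. Hence fewer than $14k$ arcs that are near no $a_i$ can have $g>1$ somewhere on their closed sector. Adding the $19k$ near arcs proves the lemma.

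### 5.2 Construction of the space

In this section, let $d$ be the least integer with $660k\Lambda R\rho^d\le\eta$. Let $\mathcal X$ consist of the nonnegative vectors that vanish at levels $\ge\Lambda$, do not increase from parent to child, and have sum at most $33k\Lambda d$. By Lemma 3, $x^\star=d\,\mathbf 1_{\mathcal A}$ belongs to $\mathcal X$.

Given $x\in\mathcal X$, put
$$\mathcal T=\{I\mid x_I>\eta/(14\Lambda)\}.$$
Then $|\mathcal T|=O(k\Lambda^2d/\eta)$. The space $\mathcal V$ has the poles $p_I$, $I\in\mathcal T^+$, each with multiplicity $d$.

For a leaf $J$ define

$$\phi_J(z)=\frac{z-c_J}{z-p_J},\qquad f_J(z)=|1-\phi_J(z)|=\frac{15h_J}{|z-p_J|}.$$

We have $|\phi_J|\le1$ and $f_J\le1$ on $\mathbf T$, and $|\phi_J|\le1/2$ on $\overline{S_J}$. For $I\in\mathcal T$ we put $f_I=0$.

### 5.3 The two properties

For $z\in\mathbf T$ and $\zeta\in J$ we have $|z-\zeta|+h_J\le\frac43|z-p_J|$. The leaves partition $\mathbf T$ and have length at least $2^{-\Lambda}$. Therefore

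$$\sum_{J\text{ leaf}}f_J(z)\le20\int_{\mathbf T}\frac{d\zeta}{|z-\zeta|+2^{-\Lambda}}\le10\log(1+2^{\Lambda+1})\le14\Lambda.$$

Since $x_J\le\eta/(14\Lambda)$ at every leaf, (P1) holds.

For (P2) we take
$$m=\prod_{J\text{ bad leaf}}\phi_J^d .$$
Then $m\in\mathcal V$, and on $\mathbf T$ we have $|m|\le1$ and $|1-m|\le\sum_Jx_J^\star f_J$. We construct $P$ from a Cauchy integral, as in Runge's theorem and in multipole methods [7].

Let $\mathcal D$ be the union of the closed unit disc and the closed good sectors. This is a star-shaped region. The function $Q_\star$ is analytic near it, and is bounded on it by $e\|Q_\star\|_\infty$, by (8).

The boundary of $\mathcal D$ consists of the outer edges of the maximal good sectors and the radial segments that join them. It can be partitioned into pieces $\Gamma_I\subseteq\partial B_I$, for $I\in\mathcal A$. Each $\Gamma_I$ has Euclidean length at most $23h_I$ and distance at least $h_I/2$ from $\mathbf T$. For $z\in\mathbf T$,

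$$Q_\star(z)=\sum_{I\in\mathcal A}\frac1{2\pi i}\int_{\Gamma_I}\frac{Q_\star(w)}{w-z}\,dw,\qquad\frac1{2\pi}\int_{\Gamma_I}\frac{\|Q_\star(w)\|}{|w-z|}\,|dw|\le20\|Q_\star\|_\infty.\qquad(10)$$

For $I\in\mathcal A\cap\mathcal T$, put $\chi_I=\psi_I^d$. Any other $I\in\mathcal A$ is contained in a bad leaf $J$, and we put $\chi_I=\phi_J^d$. In both cases $|\chi_I|\le\rho^d$ on $\Gamma_I$ and $|m/\chi_I|\le1$ on $\mathbf T$. Define

$$P(z)=\sum_{I\in\mathcal A}\frac{m(z)}{\chi_I(z)}\,\frac1{2\pi i}\int_{\Gamma_I}Q_\star(w)\,\frac{\chi_I(z)-\chi_I(w)}{w-z}\,dw .$$

The singularity at $z=w$ is removable. A term with $I\in\mathcal T$ has only the poles of $m$ and a pole of order at most $d$ at $p_I$. The other terms have only the poles of $m$, with orders at most $d$. Hence the entries of $P$ lie in $\mathcal V$.

By (10) and Lemma 3,
$$\|mQ_\star-P\|_\infty\le660k\Lambda\rho^d\|Q_\star\|_\infty .$$
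It follows that
$$\|mH-\mathcal LP\|_\Omega\le\gamma+\|\mathcal L\|\,\|mQ_\star-P\|_\infty\le(1+\eta)\gamma,$$
so (P2) holds.

Lemma 1 applies with $D=33k\Lambda d$ and $N=O(k\Lambda^2d/\eta)$. The number of poles is at most $d|\mathcal T^+|=O(k\Lambda^2d^2/\epsilon)$. Both $\Lambda$ and $d$ are $O(\log(kR/\delta\epsilon))$, which proves Theorem 1(b).

## 6 Frequency-weighted model reduction

For problem (1) we can remove the assumptions on the unknown solution.

**Theorem 2** *Let $0<\delta,\epsilon\le1/2$ and $1\le k\le n$. Let $G$, $W_o$, $W_i$ have order at most $n$ and margin $\delta$. Assume the weights are square and nonsingular on $\mathbf T$, and put*

$$\kappa=\|W_o\|_\infty\|W_o^{-1}\|_\infty\|W_i\|_\infty\|W_i^{-1}\|_\infty,\qquad\ell=\log\frac{n\kappa}{\delta\epsilon}.$$

*One can compute a stable $\tilde G$ with*
$$\|W_o(G-\tilde G)W_i\|_\infty\le(1+\epsilon)e_k$$
*and*
$$O\!\left(\min\{k^3\epsilon^{-2}\log^2(k/\epsilon),\ k\epsilon^{-1}\ell^4\}\right)$$
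*poles. The cost is polynomial in $n$, $\ell$, $1/\epsilon$ and the numbers of inputs and outputs.*

We normalize the weights to have unit norm. Let $\sigma$ be the $(k+1)$st Hankel singular value of $G$. If $\sigma=0$ we return $G$. Otherwise we use the Enns–Glover bounds [4, 5]: every stable model of order at most $k$ has unweighted error at least $\sigma$, and balanced truncation gives one with error at most $2n\sigma$. Hence

$$\sigma/\kappa\le e_k\le2n\sigma.\qquad(11)$$

We also need a derivative bound. If $F$ has at most $N$ poles and margin $\delta'\le1/2$, then (8), Lemma 3 and Cauchy's estimate give

$$\|F'(z)\|\le\frac{24eN}{\delta'}\,\|F\|_\infty,\qquad|z|\le1.\qquad(12)$$

We first compute a rough model with a known margin. Put $r=1+\delta/(24n)$. If $\mathbf H$ is the block Hankel matrix of $G$, that of $G(rz)$ is $r\mathbf D\mathbf H\mathbf D$, where $\mathbf D=\operatorname{diag}(r^jI)_{j\ge0}$.

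Vectors in the ranges of $\mathbf H$ and $\mathbf H^*$ are coefficient sequences of functions $F$ with at most $n$ poles and margin $\delta$. Multiplying $F$ by the all-pass factor used in (8) makes it analytic outside the disc. The $L_2$ norm of the product on $|z|=r$ is then at most its norm on $\mathbf T$. By Lemma 3, $\|F(r\,\cdot)\|_2\le e\|F\|_2$.

Thus $\mathbf D$ has norm at most $e$ on both ranges, and the Hankel singular values of $G(rz)$ are at most $15$ times those of $G$. Apply balanced truncation to $G(rz)$ and undo the scaling. This gives a model $G_0$ of order at most $k$ and margin $\delta/(24n)$, for which $E=G-G_0$ satisfies
$$\|E\|_\infty\le30n\sigma .$$

Now fix $\gamma>e_k$, and let $\hat G$ be a stable model of order at most $k$ with weighted error at most $\gamma$. Then $\|G-\hat G\|_\infty\le\kappa\gamma$ and $\|E\|_\infty\le30n\kappa\gamma$. For a small absolute constant $c_0>0$, put

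$$\theta=\frac{c_0\epsilon\delta}{n^3\kappa},\qquad z'=(1-\theta)z,\qquad Q_\star(z)=(\hat G-G_0)(z').$$

The function $Q_\star$ has at most $2k$ poles, margin $\theta$, and norm at most $31n\kappa\gamma$. Moreover,

$$E(z)-Q_\star(z)=\bigl(E(z)-E(z')\bigr)+(G-\hat G)(z').$$

By (12), the first term is $O(\theta n^3\kappa\gamma/\delta)$. The second term, multiplied by the weights evaluated at $z'$, has norm at most $\gamma$ by the maximum principle. Evaluating the weights at $z$ instead changes this by $O(\theta n\kappa\gamma/\delta)$, again by (12). For small enough $c_0$,

$$\|W_o(E-Q_\star)W_i\|_\infty\le(1+\epsilon)\gamma.$$

We apply either part of Theorem 1 with $H=W_oEW_i$, $\mathcal LQ=W_oQW_i$, $2k$ poles, margin $\theta$, level $(1+\epsilon)\gamma$ and $R=31n\kappa$. The model $\tilde G=G_0+Q$ has the stated number of poles and weighted error at most $(1+\epsilon)^2\gamma$.

Finally, we try $\gamma=(1+\epsilon)^j\sigma/\kappa$ for $j=1,2,\ldots$ until the algorithm succeeds. By (11) this takes $O(\ell/\epsilon)$ trials and ends with $\gamma\le(1+\epsilon)e_k$. The error is then at most $(1+\epsilon)^3e_k$. Replacing $\epsilon$ by $\epsilon/7$ completes the proof.

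## 7 Conclusions and consequences for computation

We have shown that a stable $k$-pole solution of a model-matching problem can be matched within a factor $1+\epsilon$ using a number of poles polynomial in $k$ and $1/\epsilon$ alone. Its stability margin enters only the cost, through its logarithm. For weighted model reduction this gives an order guarantee that depends neither on the order of the weights nor on their conditioning. We close with three comments on computation.

– The method is a form of column generation, and so is one instance of the duality-based decomposition suggested in [17]. The dual of a restricted SDP identifies the frequencies at which the current poles are inadequate.

– Each solution of (2) with $\lambda>0$ already gives a stable model with error at most $(1+\eta)\gamma/\lambda$. Our constants are very conservative, and an implementation can start with far fewer poles without losing this certificate.

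– For multivariable systems the order can exceed the number of poles by a factor equal to the smaller of the numbers of inputs and outputs. We do not know whether this factor can be avoided, or whether a bound nearly linear in $k$ can be made independent of the data.
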